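# The Price of Structural Drift: Minimax Round Complexity of Non-Convex Federated Learning under Bounded Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract—**Bounded gradient dissimilarity is the standard heterogeneity assumption in federated learning. For non-convex losses, however, it has not been known how many communication rounds local updates can save under this assumption, and the available upper and lower bounds can differ by an arbitrarily large factor. We determine the minimax rate up to a universal constant, for exact gradients and for every number of clients, rounds and local updates. The starting point is the structural drift of FedCanon, whose clients ignore a regularization term and pay only for the size of its subgradients. We treat the difference between the global and the local loss as a second ignored term. With $N$ clients and dissimilarity $\zeta$, local updates save exactly a factor of order $\log(2+\epsilon/\zeta)$ when the target accuracy $\epsilon$ is below order $\sqrt N\zeta$. Above that threshold, one client can solve the problem alone. In the first regime, FedAvg with logarithmically many local updates is optimal among all randomized first-order protocols. For a weakly convex regularization term, we also show that skipping proximal evaluations saves only a constant factor once $\epsilon$ is below the order of its Lipschitz constant.

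**Index Terms—**Federated Learning, Non-convex Composite Optimization, Communication Complexity, Data Heterogeneity, Lower Bounds.

## I. Introduction

In Federated Learning (FL), clients train a common model and communicate only occasionally through a server [1]. When a regularization term is present [2], the problem reads

$$
\min_{x\in\mathbb R^d}\ \phi(x)=f(x)+h(x),\qquad f(x)=\frac1N\sum_{i=1}^N f_i(x). \tag{1}
$$

Let each $f_i$ be $L$-smooth, and let $\Delta$ bound the initial gap. Proximal Gradient Descent (PGD) uses one gradient per client and one proximal evaluation per round. After $T$ rounds its squared stationarity error is $\mathcal O(L\Delta/T)$. Federated Averaging (FedAvg) [1] performs $K$ local updates per round in the hope of doing better. That hope is usually supported by the bounded heterogeneity condition

$$
\frac1N\sum_{i=1}^N\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2\qquad\text{for all }x. \tag{2}
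$$

FedCanon, due to Zhou, Zhong, Shi, Wen and Yu [3], removes $h$ from the local updates altogether. Its authors call the resulting mismatch *structural drift* and charge it to a bound $B_h$ on the squared subgradient norms of $h$. They neither assume (2) nor study lower bounds. Their idea nevertheless suggests a way to read (2): from the viewpoint of client $i$, the function $f-f_i$ is another unseen term with bounded gradients. We use this reading to answer three questions.

**P1: The Value of Local Updates.** The classical non-convex analyses of FedAvg under (2) use local step sizes of order at most $1/(LK)$, and their bounds never fall below $L\Delta/T$ [4], [5]. Faster rates are known under further conditions, such as similar Hessians or a small weak convexity modulus of the losses [6], [7].

The closest lower bound is due to Patel, Wang, Woodworth, Bullins and Srebro [7]. For zero-respecting algorithms with exact gradients and no Hessian condition, it has order

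$$
\frac{L\Delta}{TK}+\frac{\min\{\zeta^2,L\Delta\}}{T}.
$$

For large $K$, this matches PGD only when $\zeta^2$ has order at least $L\Delta$. Otherwise it leaves open whether the number of rounds needs to grow with $L\Delta$ at all. The related results in [8], [9] concern convex objectives.

**P2: Averaged versus Uniform Heterogeneity.** Condition (2) is often replaced by $\max_i\|\nabla f_i-\nabla f\|\le\zeta$. It is natural to ask whether the two forms have the same minimax rate.

**P3: The Limit of Proximal Skipping.** ProxSkip [10] provably saves proximal evaluations on strongly convex problems. In the non-convex case, ignoring $h$ costs an additive $B_h$, as in [3]. Can a method beat the $L\Delta/T$ rate without paying this cost? The recent lower bounds in [11], [12] do not answer this question, because they count subgradient queries to a single Lipschitz objective.

**TABLE I.** Bounds on the squared stationarity error with exact gradients.

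| Source | Type | Order of the bound | Scope |
|---|---|---|---|
| PGD | Upper | $L\Delta/T$ | Composite |
| FedAvg [4], [5] | Upper | $L\Delta/T+(L\Delta\zeta/T)^{2/3}$ | $h=0$ |
| FedCanon [3] | Upper | $\mathcal O(1/T)+B_h$ | Composite |
| Patel et al. [7] | Lower | $L\Delta/(TK)+\min\{\zeta^2,L\Delta\}/T$ | $h=0$, zero-respecting |
| This paper | Upper and lower | $\mathcal E$ in (3) | Composite, randomized |

**Contributions.** We prove that, for $N\ge2$, the minimax squared stationarity error has order

$$
\boxed{\ \mathcal E=\frac{L\Delta}{TK}+\min\Big\{B_h,\frac{L\Delta}{T}\Big\}+\min\Big\{N\zeta^2,\frac{L\Delta}{T\Lambda}\Big\},\qquad \Lambda=\log\Big(2+\frac{L\Delta}{T\zeta^2}\Big).\ } \tag{3}
$$

The last term is zero when $\zeta=0$. This has three consequences.

- **Local Updates Save a Logarithm (P1).** In the regime where collaboration is needed, more than $\mathcal O(\Lambda)$ local updates per round bring no worst-case benefit. For example, take $h=0$, $\zeta^2=L\Delta/T$ and $K\ge T$. Then (3) raises the known lower bound from $L\Delta/T^2$ to the optimal $L\Delta/T$.
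- **The Two Heterogeneity Conditions Differ (P2).** Under the uniform condition, the last term of (3) becomes $\min\{\zeta^2,L\Delta/T\}$. The two rates can differ by a factor of order $N$.
- **Structural Drift Cannot Be Avoided (P3).** Every method has worst-case error of order at least $\min\{B_h,L\Delta/T\}$. This holds even with identical clients and any finite number of local updates.

**Notation.** We write $[N]=\{1,\dots,N\}$, and $\Pi_V$ denotes orthogonal projection onto a subspace $V$. Norms are Euclidean or operator norms. The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

## II. Proposed Algorithm

This section specifies the problem class and the admissible protocols, and then describes the methods that attain (3).

### A. Problem Formulation

Fix $L,\Delta>0$ and $B_h,\zeta\ge0$, and integers $N\ge2$ and $T,K\ge1$.

**Assumption 1.** $\phi(0)-\inf\phi\le\Delta$.

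**Assumption 2.** Each $f_i$ has an $L$-Lipschitz gradient.

**Assumption 3.** The function $h:\mathbb R^d\to\mathbb R$ is $\rho$-weakly convex for some $\rho\le L$ and is $\sqrt{B_h}$-Lipschitz.

**Assumption 4.** Condition (2) holds.

Smooth FL is the case $B_h=0$. As in [3], stationarity is measured by the proximal gradient

$$
G^\alpha(x)=\frac1\alpha\Big(x-\mathbf{prox}_{\alpha h}\{x-\alpha\nabla f(x)\}\Big),\qquad \alpha=\frac1{4L},
$$

where $\mathbf{prox}_{\alpha h}\{y\}=\arg\min_x\{h(x)+\|x-y\|^2/(2\alpha)\}$. It equals $\nabla f(x)$ when $h=0$.

A *$(T,K)$-protocol* knows the parameters above, has a shared random seed, and runs for $T$ rounds. Each round has two parts.

1. Every client $i$ makes at most $K$ adaptive queries to $(f_i,\nabla f_i)$. A query may depend on the seed, on all answers received by anyone in earlier rounds, and on that client's own answers in the current round.
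2. The server sees all answers and evaluates $\mathbf{prox}_{\alpha' h}$ once, choosing both the point and the step size $\alpha'\in(0,1/L)$.

The server finally outputs a point $\hat x$. All decision rules are arbitrary measurable maps. There is no restriction on message length or on the span of the queries.

### B. Blind Averaging

For $\zeta>0$, put

$$
\xi=\frac{L\Delta}{T\zeta^2},\qquad J=\min\Big\{K,\ 1+\big\lfloor\tfrac14\log_2(1+\xi)\big\rfloor\Big\}.
$$

> **Algorithm 1: Blind Averaging**
>
> Set $\bar x^{0,0}=0$. For $t=0,\dots,T-1$:
>
> **On client $i$, in parallel.** Set $x_i^{t,0}=\bar x^{t,0}$. For $k=0,\dots,J-1$, update $x_i^{t,k+1}=x_i^{t,k}-\nabla f_i(x_i^{t,k})/L$. Send these iterates to the server.
>
> **On the server.** Form $\bar x^{t,k}=\frac1N\sum_i x_i^{t,k}$ and $g^{t,k}=L(\bar x^{t,k}-\bar x^{t,k+1})$. Broadcast $\bar x^{t+1,0}=\bar x^{t,J}$.
>
> **Output** the point $\bar x^{t,k}$, $k<J$, for which $\|g^{t,k}\|$ is smallest.

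The update rule is that of FedAvg, and the clients ignore $h$ as in FedCanon. What matters is the parameter choice: the full step size $1/L$, used for only logarithmically many steps.

### B′. Variants for Very Small or Large Drift

The *single-client variant* runs $x^{n+1}=x^n-\nabla f_1(x^n)/L$ from the origin for $TK$ steps. It outputs the queried point with the smallest $\|\nabla f_1\|$.

The *proximal variant* is PGD, namely $x^{t+1}=x^t-\alpha G^\alpha(x^t)$ with $x^0=0$. It outputs the point $x^t$, $t<T$, with the smallest $\|G^\alpha(x^t)\|$.

## III. Convergence Analysis

The first lemma treats structural drift and gradient error as a single perturbation. The second bounds the gradient error of Algorithm 1. Both are proved in Appendix B.

**Lemma 1.** *Suppose that Assumptions 1–3 hold. Let $x^0=0$ and $x^{n+1}=x^n-g^n/L$ for $0\le n<M$, where $\|g^n-\nabla f(x^n)\|\le e$. If $n_*$ minimizes $\|g^n\|$, then*

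$$
\|G^\alpha(x^{n_*})\|\le2\sqrt{L\Delta/M}+5\big(e+\sqrt{B_h}\big).
$$

**Lemma 2.** *Under Assumptions 2 and 4, Algorithm 1 satisfies*

$$
\|g^{t,k}-\nabla f(\bar x^{t,k})\|\le(2^k-1)\zeta .
$$

The choice of $J$ balances this exponential error against the progress made in $TJ$ steps. Comparing the result with the two variants gives the upper bound, whose proof is in Appendix C.

**Theorem 1.** *One of the three deterministic protocols in Section II, selected from the parameters alone, guarantees $\|G^\alpha(\hat x)\|^2\le C\mathcal E$ on every problem satisfying Assumptions 1–4, in every dimension.*

**Remark 1.** Exponential separation of nearby non-convex trajectories is familiar from stability analysis [13], and Lemma 2 may look like a crude estimate. The next section shows that no drift correction improves the resulting rate by more than a constant.

## IV. Lower Bound Analysis

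### A. The Hard Instance

The instance is a chain of stages. At the entrance of each stage, the gradient of client $i$ is tilted by a tiny angle in a direction private to that client. Every link of the stage doubles the tilt, so the clients reach separate exits.

We place a barrier at each exit, and only the client led to that exit sees it. Every client is then stopped in every stage. Yet at any given point, at most two clients see a barrier, which keeps the average in (2) small.

The underlying scalar chain and the random embedding follow Carmon, Duchi, Hinder and Sidford [14], with parallel queries handled as in [15]. The smooth progress gate is adapted from [16]. Withholding links from clients goes back to Arjevani and Shamir [17] and is also used in [7]. The doubling stage and the private barriers are the new ingredients.

*Scalar functions.* Fix two $C^\infty$ functions:

- an even function $\chi:\mathbb R\to[0,1]$, nonincreasing on $[0,\infty)$, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$;
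- an odd nondecreasing function $\psi$, equal to $0$ on $[0,\frac12]$ and to $1$ on $[1,\infty)$.

Let $\kappa,\nu\in(0,10^{-3}]$ be universal constants, chosen in Appendix D. Define

$$
\omega(r)=\frac14\int_0^r\chi(u/2)\,du,\qquad \omega_0(r)=\frac r4\,\chi(r/\nu).
$$

Then $|\omega|\le1$, $\omega(r)=r/4$ for $|r|\le2$, and $\omega'(r)=0$ for $|r|\ge4$. Moreover, $|\omega_0|\le\nu/2$, $\omega_0'\le1/4$, and $\omega_0=\omega$ on $[-\nu,\nu]$.

*Blocks.* A block is a vector $w=(z,y)\in\mathbb R\times\mathbb R^N$, and $z$ is its *main coordinate*. For $a\in\mathbb R^N$, put

$$
\operatorname{cl}(y)=\chi\Big(\frac{\|y\|}{10\kappa}\Big)y,\qquad
u(a)=\frac{(1,a)}{\sqrt{1+\|a\|^2}},\qquad
\ell(w;a)=\frac{z+\langle a,\operatorname{cl}(y)\rangle}{\sqrt{1+\|a\|^2}}.
$$

Since $\|\operatorname{cl}(y)\|\le20\kappa$, the following hold whenever $\|a\|\le40\kappa$:

$$
\begin{aligned}
\|y\|\le10\kappa&\ \Longrightarrow\ \ell(w;a)=\langle u(a),w\rangle,\\
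|z|>5&\ \Longrightarrow\ \operatorname{sign}(z)\,\ell(w;a)>4 .
\end{aligned}\tag{4}
$$

For $z\ne0$, define the *slope* and the *activation* of the block by

$$
\sigma(w)=\operatorname{cl}(y/z),\qquad A(w)=\psi\Big(z\sqrt{1+\|\sigma(w)\|^2}\Big).
$$

We have $A=0$ for $|z|\le1/3$ and $A=\operatorname{sign}(z)$ for $|z|\ge1$. The function $A$, and every product containing it, is extended by zero to $z=0$.

*Stages.* A stage is $W=(w_0,\dots,w_m)$, with function

$$
H(W)=-2\sum_{j=0}^mA(w_j)-\sum_{j=1}^mA(w_{j-1})^2\,\omega\big(\ell(w_j;2\sigma(w_{j-1}))\big).
$$

Let $v_1,\dots,v_N$ be the standard basis of $\mathbb R^N$. Put $\theta=2^{-m}\kappa$ and $a_{i,j}=2^j\theta v_i$. The *lane* of client $i$ is the subspace

$$
E_i=\{W:\ w_j\in\mathbb R\,u(a_{i,j})\text{ for }j=0,\dots,m\}.
$$

Given the number $S\ge2$ of stages, let $\delta=\theta/\sqrt S$ and

$$
H_i(W)=H(W)+\chi\Big(\frac{\|W-\Pi_{E_i}W\|}{\delta}\Big)\big(H(\Pi_{E_i}W)-H(W)\big).
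$$

*Client functions.* Write $x=(W^1,\dots,W^S)$, with blocks $w_j^s=(z_j^s,y_j^s)$. Set $P_1=1$ and $P_s=A(w_m^{s-1})^2$ for $s\ge2$. Define

$$
\gamma_{i,s}=\chi\Big(2\sum_{r>s}\psi\big(4\ell(w_m^r;\kappa v_i)\big)^2\Big),\qquad
\beta_i(w)=\chi\Big(\frac{4\|\sigma(w)-\kappa v_i\|}{\kappa}\Big),\qquad
\ell_{i,s}=\ell(w_0^s;\theta v_i).
$$

The *tilt* and the *barrier* at the entrance of stage $s$ are

$$
D_{i,s}=\gamma_{i,s}P_s\big(\omega(z_0^s)-\omega(\ell_{i,s})\big),\qquad
Q_{i,s}=\gamma_{i,s}P_s\,\beta_i(w_m^{s-1})\,\omega_0(\ell_{i,s}),
$$

with $Q_{i,1}=0$. Finally,

$$
F_i(x)=\sum_{s=1}^S\Big[H_i(W^s)-P_s\,\omega(z_0^s)+D_{i,s}+Q_{i,s}\Big],\qquad \bar F=\frac1N\sum_{i=1}^NF_i. \tag{5}
$$

The next two lemmas are proved in Appendices D and E.

**Lemma 3.** *There are universal $\kappa,\nu,m_0$ such that the following statements hold for all $N,S\ge2$ and $m\ge m_0$, with $M=S(m+1)$.*

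*(a) Each $F_i$ is $C^\infty$, with $|F_i|+\|\nabla F_i\|\le CM$ and $\|\nabla^2F_i\|\le C$.*

*(b) At every point,*

$$
\frac1N\sum_i\|\nabla F_i-\nabla\bar F\|^2\le C\Big(4^{-m}+\frac1N\Big),\qquad \max_i\|\nabla F_i-\nabla\bar F\|\le C .
$$

*(c) If $|z_m^S|<1$, then some main coordinate $z$ satisfies $|z|<1$ and $\partial\bar F/\partial z\le-1/10$.*

**Lemma 4.** *In the setting of Lemma 3, let $1\le r<S$ and*

$$
V_{i,r}=\{x:\ W^r\in E_i,\ W^s=0\text{ for all }s>r\}.
$$

*If $\operatorname{dist}(x,V_{i,r})<\delta$, then $F_i(x)=F_i(\Pi_{V_{i,r}}x)$.*

### B. The Minimax Lower Bound

By Lemma 4, a client that knows the first $r-1$ stages can discover only its own lane in stage $r$. After a random embedding, each round therefore reveals at most one stage. Lemma 3(b) allows stages of length $\mathcal O(\Lambda)$, which yields the last term of (3). Two scalar chains yield the other terms. The details are in Appendix F.

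**Theorem 2.** *For every choice of the parameters there is a dimension $d$ with the following property. For every randomized $(T,K)$-protocol, some problem on $\mathbb R^d$ satisfying Assumptions 1–4 has*

$$
\Pr\big(\|G^\alpha(\hat x)\|^2\ge c\,\mathcal E\big)\ge\frac9{10}.
$$

Together, Theorems 1 and 2 establish (3). Solving for $T$ gives Table II.

**TABLE II.** Optimal number of rounds for $\|G^\alpha(\hat x)\|\le\epsilon$, when $K$ may be any finite number independent of $d$.

| Accuracy | Rounds | Attained by |
|---|---|---|
| $\epsilon^2\ge C(B_h+N\zeta^2)$ | $1$ | Single-client variant |
| $CB_h\le\epsilon^2\le cN\zeta^2$ | $\Theta\Big(1+\dfrac{L\Delta}{\epsilon^2\log(2+\epsilon/\zeta)}\Big)$ | Algorithm 1 |
| $\epsilon^2\le cB_h$ | $\Theta\Big(1+\dfrac{L\Delta}{\epsilon^2}\Big)$ | PGD |

**Remark 2.** Suppose that Assumption 4 is strengthened to $\max_i\|\nabla f_i-\nabla f\|\le\zeta$. Both theorems then hold with the last term of (3) replaced by $\min\{\zeta^2,L\Delta/T\}$. For the upper bound, use PGD or apply Lemma 1 to the single-client variant with $e=\zeta$. For the lower bound, use the second estimate of Lemma 3(b), and take $m=m_0$ and $\lambda^2=c\min\{\zeta^2,L\Delta/T\}$ in Appendix F.

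**Remark 3.** Theorem 2, applied with $\tau/2$ in place of $L$, produces losses whose Hessians differ by at most $\tau\le2L$. Hence the term $\tau\Delta/T$ in the upper bound of [7] is necessary as soon as $\zeta^2\ge\tau\Delta/T$. The lower bound of [7] gives this conclusion only when $\zeta^2$ has order at least $\tau\Delta$.

## V. Conclusion

We determined the minimax stationarity error of non-convex composite FL under bounded heterogeneity. An ignored regularization term limits local updates at accuracy $\sqrt{B_h}$. Averaged heterogeneity limits them already at accuracy $\sqrt N\zeta$, because small differences can steer each client into the region where its own loss is misleading. Below that accuracy, local updates save at most a logarithmic factor, and FedAvg attains this saving whenever the regularization term is negligible.

These results concern exact gradients, full participation and dimension-free guarantees. The hard regularization term is weakly convex, so we do not claim that the second term of (3) is necessary for convex $h$. The joint dependence on gradient noise, and the exact logarithmic factor under additional Hessian similarity, are left for future work.

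## Appendix A: Technical Lemmas

**Lemma 5.** *Let $g$ be $C^2$ with $\|\nabla^2g\|\le C$, and let $E$ be a subspace such that $\nabla g(x)\in E$ for all $x\in E$. For $\delta>0$, the function*

$$
p(x)=\chi\big(\|x-\Pi_Ex\|/\delta\big)\big(g(\Pi_Ex)-g(x)\big)
$$

*satisfies $|p|\le C\delta^2$, $\|\nabla p\|\le C\delta$ and $\|\nabla^2p\|\le C$.*

*Proof.* The function $g\circ\Pi_E-g$ has bounded Hessian, and both it and its gradient vanish on $E$. Within distance $2\delta$ of $E$, its value is therefore $\mathcal O(\delta^2)$ and its gradient is $\mathcal O(\delta)$. The cutoff is supported in this region. Its gradient is $\mathcal O(1/\delta)$ and its Hessian is $\mathcal O(1/\delta^2)$. The product rule gives the claim. ∎

**Lemma 6.** *Let $g_1,g_2,\dots$ be finitely many $C^2$ functions of disjoint groups of variables, with values, gradients and Hessians bounded by $C$. Then $\chi(2\sum_rg_r^2)$ has gradient and Hessian bounded by a constant independent of the number of functions.*

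*Proof.* Put $q=\sum_rg_r^2$. Where $q>1$, the function vanishes locally. Where $q\le1$, we have $\|\nabla q\|^2=4\sum_rg_r^2\|\nabla g_r\|^2\le C$. The matrix $\nabla^2q$ is block diagonal with bounded blocks. The chain rule gives the claim. ∎

## Appendix B: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Put $b=e+\sqrt{B_h}$. Smoothness of $f$ and Lipschitz continuity of $h$ give

$$
\phi(x^{n+1})\le\phi(x^n)-\frac{\|g^n\|^2}{2L}+\frac{b\|g^n\|}{L}.
$$

If $\|g^{n_*}\|\ge4b$, then every step decreases $\phi$ by at least $\|g^{n_*}\|^2/(4L)$. Assumption 1 therefore implies

$$
\|g^{n_*}\|\le\max\big\{4b,\ 2\sqrt{L\Delta/M}\big\}.
$$

By the optimality condition of the proximal operator, $G^\alpha(x)-\nabla f(x)$ is a subgradient of $h$ at the proximal point. Its norm is thus at most $\sqrt{B_h}$, which is the structural drift estimate of [3]. Hence $\|G^\alpha(x^{n_*})\|\le\|g^{n_*}\|+b$. ∎

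*Proof of Lemma 2.* Fix a round and omit its index. Let $d_k^2=\frac1N\sum_i\|x_i^k-\bar x^k\|^2$, so that $d_0=0$. The mean minimizes the average squared distance, so we may replace $\bar x^{k+1}$ by $\bar x^k-\nabla f(\bar x^k)/L$ to bound $d_{k+1}$ from above. The difference between $x_i^{k+1}$ and that point is

$$
(x_i^k-\bar x^k)-\frac{\nabla f_i(x_i^k)-\nabla f_i(\bar x^k)}L-\frac{\nabla f_i(\bar x^k)-\nabla f(\bar x^k)}L .
$$

Minkowski's inequality gives $d_{k+1}\le2d_k+\zeta/L$. Thus $d_k\le(2^k-1)\zeta/L$, and

$$
\|g^k-\nabla f(\bar x^k)\|\le\frac1N\sum_i\|\nabla f_i(x_i^k)-\nabla f_i(\bar x^k)\|\le Ld_k.\qquad∎
$$

## Appendix C: Proof of Theorem 1

For a PGD step, compare the proximal objective at $x^{t+1}$ with its value at $x^t$, and use smoothness of $f$. This gives

$$
\phi(x^{t+1})\le\phi(x^t)-\Big(\frac1{2\alpha}-\frac L2\Big)\|x^{t+1}-x^t\|^2=\phi(x^t)-\frac{3}{32L}\|G^\alpha(x^t)\|^2.
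$$

The squared error of PGD is therefore at most $11L\Delta/T$. This proves the theorem when $B_h\ge L\Delta/T$. Assume from now on that $B_h<L\Delta/T$.

By (2), $\|\nabla f_1-\nabla f\|\le\sqrt N\zeta$. Lemma 1 then bounds the squared error of the single-client variant by

$$
C\Big(\frac{L\Delta}{TK}+B_h+N\zeta^2\Big). \tag{6}
$$

This settles the case $\zeta=0$.

For $\zeta>0$, the averaged iterates of Algorithm 1 form one sequence of $TJ$ steps. By Lemma 2, Lemma 1 applies with $e=((1+\xi)^{1/4}-1)\zeta$. Considering $\xi\le1$ and $\xi>1$ separately, we obtain

$$
e^2\le\frac{C\zeta^2\xi}{\log(2+\xi)}=\frac{CL\Delta}{T\Lambda},\qquad \frac1J\le\frac1K+\frac C\Lambda .
$$

The squared error of Algorithm 1 is therefore at most

$$
C\Big(\frac{L\Delta}{TK}+B_h+\frac{L\Delta}{T\Lambda}\Big). \tag{7}
$$

The smaller of (6) and (7) is at most $C\mathcal E$. ∎

## Appendix D: Proof of Lemma 3

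We choose $\kappa$ first, then $\nu$, and then $m_0$. In this appendix, $C_0$ is independent of all three, $C_1$ may depend on $\kappa$, and $C$ may depend on $\kappa$ and $\nu$. None of them depends on $N$, $S$ or $m$. We require $m_0$ to be large enough that

$$
\delta\le\theta\le\min\{\nu,\kappa/24\}. \tag{8}
$$

**Step 1: Elementary bounds.** The map $\operatorname{cl}$ is supported on $\|y\|\le20\kappa$. Its first derivative is bounded by $C_0$ and its second by $C_1$. On $|z|\ge1/4$, the slope therefore has first and second derivatives bounded by $C_1$, and

$$
\|\sigma\|\le20\kappa,\qquad \|\partial_z\sigma\|=\frac{\|D\operatorname{cl}(y/z)[y/z]\|}{|z|}\le C_0\kappa. \tag{9}
$$

By (4), the function $(w,a)\mapsto\omega(\ell(w;a))$ is locally constant when $|z|>5$ and $\|a\|\le40\kappa$. For such $a$ and all $w$, its first and second derivatives are thus bounded by $C_1$, and its derivative in $a$ is bounded by $C_0$.

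It follows that $A$, $A^2\beta_i$ and every summand of $H$ are $C^\infty$, with values and first two derivatives bounded by $C_1$. By Lemma 6, the same is true of $\gamma_{i,s}$. Define the reference function

$$
F(x)=\sum_{s=1}^S\big[H(W^s)-P_s\,\omega(z_0^s)\big].
$$

Each elementary summand involves at most two blocks, and each block appears in at most three summands. Hence $\|\nabla^2H\|\le C$, $\|\nabla^2F\|\le C$ and $|F|+\|\nabla F\|\le CM$.

**Step 2: The lanes are invariant.** We show that $\nabla H(W)\in E_i$ for every $W\in E_i$.

Near a block with $|z_j|<1/3$, the activation vanishes. Near any other block of $W$, we have $\|y\|<10\kappa|z|$, so $A(w)=\operatorname{sign}(z)\psi(\|w\|)$. In both cases $\nabla A(w_j)$ is a multiple of $u(a_{i,j})$.

It remains to differentiate the factor $\omega(\ell(w_j;2\sigma(w_{j-1})))$ when $|z_{j-1}|\ge1/3$. In that case $2\sigma(w_{j-1})=a_{i,j}$. If $|z_j|>5$, the factor is locally constant.

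If $|z_j|\le5$, then $\|y_j\|\le5\kappa$, so $\ell(w;a)=\langle u(a),w\rangle$ nearby. Its gradient in $w$ is $u(a_{i,j})$. Its derivative in $a$ vanishes at $(w_j,a_{i,j})$, because $w_j$ is parallel to $u(a_{i,j})$ and $\|u(a)\|\equiv1$. This proves invariance.

Lemma 5 now gives

$$
|H_i-H|\le C\delta^2,\qquad\|\nabla(H_i-H)\|\le C\delta,\qquad\|\nabla^2H_i\|\le C. \tag{10}
$$

**Step 3: Few perturbations are active.** Fix $x$. Let $s_*$ be the largest $r$ with $|z_m^r|\ge1/3$, or $s_*=0$ if there is none.

For $s>s_*+1$, the factor $P_s$ vanishes near $x$. For $s<s_*$, every $\gamma_{i,s}$ vanishes near $x$, because $|\ell(w_m^{s_*};\kappa v_i)|>1/4$. Thus only $s\in\{s_*,s_*+1\}$ can contribute tilts or barriers near $x$.

The closed balls of radius $\kappa/2$ around the points $\kappa v_i$ are disjoint. For each of these two values of $s$, at most one client therefore has $P_s\beta_i(w_m^{s-1})$ not identically zero near $x$.

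**Step 4: Parts (a) and (b).** Since $\ell(w;0)=z$, Step 1 shows that $D_{i,s}$ has value and gradient bounded by $C\theta$, and Hessian bounded by $C$. The value and first two derivatives of $Q_{i,s}$ are bounded by $C$. Together with (10) and Step 3, this proves (a).

Different stages use disjoint variables, so (10) gives

$$
\Big\|\nabla\sum_s(H_i-H)(W^s)\Big\|\le C\delta\sqrt S=C\theta .
$$

By Step 3, $\|\nabla F_i-\nabla F\|\le C\theta$ for all but at most two clients, and this norm is at most $C$ for those two. The mean $\nabla\bar F$ minimizes the average squared deviation, which proves the first estimate in (b). The triangle inequality proves the second.

**Step 5: Part (c).** Order the blocks by stage, and then by position within the stage. Let $w=(z,y)$ be the first block with $|z|<1$. Its incoming link in $F$ has coefficient $1$. That link therefore equals $-\omega(\ell(w;a))$, where $\|a\|\le40\kappa$ and $a$ does not depend on $w$. Since $|\ell(w;a)|<2$, its derivative in $z$ is

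$$
-\frac1{4\sqrt{1+\|a\|^2}}\le-\frac14+C_0\kappa .
$$

The other terms of $F$ that involve $w$ are $-2A(w)-A(w)^2\Omega$. Here $\Omega$ is the $\omega$-factor of the outgoing link, or zero for the last block. Their derivative is

$$
-2(1+A\Omega)\,\partial_zA-A^2\,\partial_z\Omega .
$$

For small $\kappa$, (9) gives $\partial_zA\ge0$, and we always have $|A\Omega|\le1$. The first term is therefore nonpositive. The factor $\Omega$ depends on $w$ only through $\sigma(w)$, so the second term is at most $C_0\kappa$ by Step 1. Hence $\partial_zF\le-1/4+C_0\kappa$.

Now consider the barriers. Differentiating the factors $\gamma_{i,s}P_s\beta_i$ contributes at most $C_1\nu$ in total, by Step 3 and $|\omega_0|\le\nu/2$. The factor $\omega_0(\ell_{i,s})$ depends on $z$ only if $w=w_0^s$. For that $s$, at most one client contributes. Its contribution is at most $1/4$, since $\omega_0'\le1/4$ and both $\gamma_{i,s}P_s\beta_i$ and $\partial_z\ell_{i,s}$ lie in $[0,1]$.

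Adding the tilts and (10), and using $N\ge2$, we obtain

$$
\partial_z\bar F\le-\frac14+C_0\kappa+\frac{1/4+C_1\nu}{N}+C\theta\le-\frac18+C_0\kappa+C_1\nu+C\theta .
$$

Choose $\kappa$, $\nu$ and $m_0$ in this order so that each of the last three terms is at most $1/120$. Then $\partial_z\bar F\le-1/10$. ∎

## Appendix E: Proof of Lemma 4

Let $x^\circ=\Pi_{V_{i,r}}x$. Both $x$ and $x^\circ$ satisfy $\operatorname{dist}(W^r,E_i)<\delta$ and $\|W^s\|<\delta$ for $s>r$. We compare the terms of (5) at the two points.

*Stage terms.* The stages before $r$ are identical. In stage $r$, both values equal $H(\Pi_{E_i}W^r)$. In later stages all activations vanish, so both values are zero.

*Linear forms in stage $r$.* Consider the block $w_j^r$, and write $u=u(a_{i,j})$. Projection preserves $\langle u,w_j^r\rangle$.

- If $|\langle u,w_j^r\rangle|\le6$, then $\|y_j^r\|\le6\kappa+\delta\le10\kappa$ at both points. By (4), $\ell(w_j^r;a_{i,j})$ is unchanged.
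- Otherwise $|z_j^r|>5$ at both points, with the same sign. By (4), the functions $\omega$, $\omega_0$ and $\psi(4\,\cdot)$ take the same values at the two values of $\ell(w_j^r;a_{i,j})$.

Taking $j=0$ shows that $\omega(\ell_{i,r})$ and $\omega_0(\ell_{i,r})$ are unchanged.

*Gates.* Taking $j=m$ shows that the contribution of stage $r$ to each gate is unchanged. Later stages contribute zero. Thus every $\gamma_{i,s}$ is unchanged, and $\gamma_{i,s}=1$ for $s\ge r$.

*Entrance terms.* For $s<r$, these depend on stages $r,\dots,S$ only through the gates, so they are unchanged. For $s\ge r$ they equal

$$
-P_s\omega(z_0^s)+D_{i,s}+Q_{i,s}=P_s\big[-\omega(\ell_{i,s})+\beta_i(w_m^{s-1})\,\omega_0(\ell_{i,s})\big], \tag{11}
$$

with the last product omitted for $s=1$. For $s=r$, this is unchanged by the preceding discussion. For $s>r+1$, it is zero because $P_s=0$.

Finally, let $s=r+1$. At either point, $|\ell_{i,r+1}|<\delta\le\nu$, so $\omega(\ell_{i,r+1})=\omega_0(\ell_{i,r+1})$. If $P_{r+1}\ne0$, then $|z_m^r|>1/3$. Since $w_m^r$ is within $\delta$ of the line $\mathbb R\,u(\kappa v_i)$, (8) gives

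$$
\|y_m^r/z_m^r-\kappa v_i\|\le6\delta\le\kappa/4 .
$$

Hence $\beta_i(w_m^r)=1$, and (11) vanishes at both points. ∎

## Appendix F: Proof of Theorem 2

It suffices to prove a lower bound for each term of (3) and then use the instance for the largest term.

**Step 1: Three normalized instances.** For $x\in\mathbb R^S$, put $p_1=1$ and $p_s=\psi(x_{s-1})^2$ for $s\ge2$. Define

$$
F^0(x)=-\sum_{s=1}^S\big[2\psi(x_s)+p_s\omega(x_s)\big],\qquad
b(x)=\sum_{s=1}^S\chi\Big(2\sum_{r>s}\psi(4x_r)^2\Big)p_s\,\omega(x_s).
$$

The function $F^0$ satisfies the bounds in Lemma 3(a) with $M=S$. If $|x_S|<1$, then the first coordinate with $|x_s|<1$ has $\partial_sF^0\le-1/4$, by the calculation in Step 5 of Appendix D. As in Step 3 there, at most two summands of $b$ are active near any point. Lemma 6 therefore gives $|b|+\|\nabla b\|+\|\nabla^2b\|\le C$.

Let $\mathcal V_r$ be the span of the first $r$ coordinates, and let

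$$
O_r=\{x:\ |x_s|<1/8\text{ for all }s>r\}.
$$

On $O_r$, the gates with index $s\ge r$ equal $1$, and $p_s=0$ for $s>r+1$. Consequently, for $0\le r<S$,

$$
F^0+b=(F^0+b)\circ\Pi_{\mathcal V_r},\quad F^0=F^0\circ\Pi_{\mathcal V_{r+1}},\quad b=b\circ\Pi_{\mathcal V_{r+1}}\qquad\text{on }O_r. \tag{12}
$$

We use the following instances. In I and II every coordinate counts as a main coordinate, and we set $\delta=1/16$.

| Instance | Client functions $\Phi_i$ | Regularization term $\Psi$ | $S$ | $M$ |
|---|---|---|---|---|
| I | $F^0$ | $0$ | $TK+1$ | $S$ |
| II | $F^0+b$ | $-b$ | $T+1$ | $S$ |
| III | $F_i$ from (5) | $0$ | $T+1$ | $S(m+1)$ |

**Step 2: Embedding.** Let $n$ be the dimension of the instance, and let $U:\mathbb R^n\to\mathbb R^d$ be a linear isometry. Take $R=C'M$ for a sufficiently large universal $C'$, and put $\pi(x)=\chi(\|x\|/R)x$. Then $\|\pi\|\le2R$, $\|D\pi\|\le C$ and $\|D^2\pi\|\le C/R$. Define

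$$
\hat f_i(x)=\Phi_i(U^\top\pi(x))+\frac{\|x\|^2}{40},\qquad \hat h(x)=\Psi(U^\top\pi(x)),\qquad \hat\phi=\frac1N\sum_i\hat f_i+\hat h .
$$

The functions $\hat f_i$ and $\hat h$ are $L_0$-smooth for a universal $L_0$. The initial gap is at most $CM$, and $\hat h$ is $C_2$-Lipschitz for a universal $C_2$. The squared heterogeneity is zero in I and II, and at most $C(4^{-m}+1/N)$ in III. We enlarge $L_0$ so that

$$
C_2\sup\|D\pi\|/L_0\le1/16. \tag{13}
$$

We claim that

$$
\|\nabla\hat\phi(x)\|\ge1/20\quad\text{if the last main coordinate of }U^\top\pi(x)\text{ lies in }(-1,1). \tag{14}
$$

If $\|x\|>R$, then $\|\nabla\hat\phi(x)\|\ge R/20-CM\ge1/20$. If $\|x\|\le R$, then $\pi(x)=x$ and $D\pi(x)=I$. Take the main coordinate $z$ supplied by Lemma 3(c) or Step 1. The derivative of $\hat\phi$ along the image of that coordinate direction is at most $-1/10+z/20\le-1/20$. This proves (14).

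**Step 3: What a protocol can learn.** Draw $U$ uniformly among linear isometries, independently of the seed. Assign two subspaces $V\subseteq V'$ of $\mathbb R^n$ to each query in round $t\in[T]$, as follows.

| Instance | Query | $V$ | $V'$ |
|---|---|---|---|
| I | $k$-th query of any client | $\mathcal V_{(t-1)K+k-1}$ | $\mathcal V_{(t-1)K+k}$ |
| II | Any client query | $\mathcal V_{t-1}$ | $\mathcal V_{t-1}$ |
| II | Proximal query | $\mathcal V_{t-1}$ | $\mathcal V_t$ |
| III | Any query of client $i$ | $V_{i,t}$ | $V_{i,t}$ |

In I and III, proximal queries return their input and can be ignored. To the final output, assign $V=\mathcal V_{S-1}$ in I and II, and the span of the first $T$ stages in III. In every case, $V$ contains the space $V'$ of each query whose answer is available at that moment.

Consider an auxiliary execution with the same seed. Each query is answered after replacing $\Phi_i$ and $\Psi$ by $\Phi_i\circ\Pi_{V'}$ and $\Psi\circ\Pi_{V'}$. These replacements obey the same smoothness and Lipschitz bounds. An answer now depends only on the query and on $U|_{V'}$. By induction, every query point, and also the output, is a function of the seed and of $U|_V$.

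Condition on these data. For each unit vector $v\perp V$, the vector $Uv$ is uniform on the unit sphere of $(UV)^\perp$, a space of dimension at least $d-n$. Summing over an orthonormal basis of $V^\perp$ gives

$$
\mathbb E\,\operatorname{dist}\big(U^\top\pi(x),V\big)^2\le\frac{4nR^2}{d-n}.
$$

Choose $d\ge n+40nR^2(NKT+T+1)/\delta^2$. By Markov's inequality and a union bound, with probability at least $9/10$ all auxiliary queries and the output satisfy

$$
\operatorname{dist}\big(U^\top\pi(x),V\big)<\delta . \tag{15}
$$

On this event, the auxiliary and real executions coincide, by induction over the queries.

- For a client query, (12) or Lemma 4 shows that the two functions agree on a neighborhood of the query point.
- For a proximal query in II, the step size is below $1/L_0$. Both proximal points therefore lie within $C_2/L_0$ of the query. By (13) and (15), the map $U^\top\pi$ sends this ball into $O_{t-1}$. The two regularization terms agree on the ball by (12), so their unique proximal points agree.

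The last main coordinate vanishes on the subspace assigned to the output. By (14) and (15), the output thus satisfies $\|\nabla\hat\phi(\hat x)\|\ge1/20$ with probability at least $9/10$. Averaging over $U$ yields a fixed $U$ for which this holds with probability at least $9/10$ over the seed.

**Step 4: Scaling.** For $\lambda>0$, put $\mu=L_0\lambda/L$ and

$$
f_i(x)=\lambda\mu\,\hat f_i(x/\mu),\qquad h(x)=\lambda\mu\,\hat h(x/\mu).
$$

These functions are $L$-smooth, so $h$ is $L$-weakly convex. Gradients are multiplied by $\lambda$, and the initial gap is at most $C\lambda^2M/L$. A proximal step $\alpha'<1/L$ corresponds to the step $\alpha'L/L_0<1/L_0$ before scaling. Step 3 therefore gives $\|\nabla\phi(\hat x)\|\ge\lambda/20$ with probability at least $9/10$.

Since $h$ is smooth, we have $G^\alpha(x)=\nabla f(x)+\nabla h(x-\alpha G^\alpha(x))$. Hence $\|\nabla\phi(x)\|\le(1+\alpha L)\|G^\alpha(x)\|$, and on the same event

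$$
\|G^\alpha(\hat x)\|\ge\lambda/40 .
$$

It remains to choose $\lambda$ so that Assumptions 1, 3 and 4 hold. Terms of (3) that equal zero need no instance.

- In I, take $\lambda^2=cL\Delta/(TK)$. Then $C\lambda^2M\le L\Delta$.
- In II, take $\lambda^2=c\min\{B_h,L\Delta/T\}$. Then $C\lambda^2M\le L\Delta$ and $C_2^2\lambda^2\le B_h$.
- In III, take $m=m_0+\lceil\log_4(1+\xi)\rceil$ and $\lambda^2=c\min\{N\zeta^2,L\Delta/(T\Lambda)\}$. Then $M\le CT\Lambda$, so Assumption 1 holds for small $c$. The squared heterogeneity is at most

$$
C\lambda^2\Big(4^{-m}+\frac1N\Big)\le Cc\,\zeta^2\Big(\frac{\xi}{(1+\xi)\Lambda}+1\Big)\le\zeta^2 .
$$

The largest of these three values of $\lambda^2$ is at least $c\,\mathcal E/3$. ∎
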